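\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\renewcommand{\phi}{\varphi}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\ts}[1]{\|#1\|}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\EMN}{\mathbf{EMN}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Th}{\mathrm{Th}_\Delta}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Contingency logics without necessity}
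\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contingency logics are usually obtained as fragments of logics of necessity. We show that some are not fragments of any monotone modal logic. One axiom can be added to the minimal normal contingency logic $\K^\Delta$ so that contingency remains consistent, while every monotone modal logic including the resulting system proves that nothing is contingent. More generally, every consistent proper extension of $\K^\Delta$ has continuum many proper sublogics above $\K^\Delta$ that generate the same monotone modal logic as it does. This also holds with the neighborhood logic $\EMN^\Delta$ in place of $\K^\Delta$. It is undecidable whether an axiom yields a fragment. We determine the logics of the modal cube above whose contingency fragment every logic is again a fragment. We also show that the contingency logic of convergent Kripke frames is not finitely axiomatizable.
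\end{abstract}

\noindent Keywords: contingency logic, neighborhood semantics, conservative extension, monotone logic, axiomatization

\section{Introduction}

A proposition is noncontingent when it or its negation is necessary. Reading $\Delta\phi$ as $\Box\phi\vee\Box\neg\phi$, every modal logic $\LL$ therefore has a contingency fragment $\LL^\Delta$. Much of the work on contingency has been devoted to axiomatizing these fragments. This was done first for reflexive logics, where $\Box\phi$ is definable as $\phi\land\Delta\phi$~\cite{MR66}, and later for $\K$ and its familiar extensions~\cite{Hum95,Kuhn95,Zolin99,FWD15,Fan20}. Fan~\cite{Fan19} carried the programme to monotone and regular logics, by turning a function $\lambda$ of Humberstone and Kuhn into a canonical neighborhood function. Recent work looks for uniform treatments, by almost-definability schemas~\cite{Fan25}, by convex neighborhood semantics~\cite{DY26}, and by labelled calculi~\cite{SWZ26}.

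Fan points out that the axioms of $\LL$ cannot simply be translated into axioms for $\LL^\Delta$, and his paper ends by doubting that the canonical function can handle proper extensions of $\K^\Delta$. This leads to two questions about the programme as a whole. First, do the fragments exhaust the subject? That is, given a logic that obeys the basic laws of contingency, can one always add a necessity operator, of which $\Delta$ is the noncontingency, without getting new theorems about $\Delta$? This asks for much less than the definability of necessity studied in~\cite{Cress88,Hum13}, and the function $\lambda$, which recovers a necessity inside each canonical model, suggests a positive answer. Second, if $\LL$ has a finite axiomatization, does $\LL^\Delta$ have one?

We answer both questions in the negative, and we measure the extent of the first failure. Call a contingency logic a \emph{fragment} if it is $\LL^\Delta$ for some monotone $\LL$. Let $\LL_0$ be either $\K$ or $\EMN$.
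\begin{itemize}
\item For each $\psi\notin\LL_0^\Delta$, there is an extension of $\LL_0^\Delta$ by one axiom which does not prove $\psi$, but which proves $\Delta p$ once a monotone necessity is added (Thm.~\ref{thm.collapse}).
\item Every consistent proper extension $\Lambda$ of $\LL_0^\Delta$ has $2^{\aleph_0}$ proper sublogics above $\LL_0^\Delta$ which generate the same monotone modal logic as $\Lambda$. None of them is a fragment (Thm.~\ref{thm.dichotomy}). If $\Lambda$ is finitely axiomatizable, no algorithm tells an axiom for $\Lambda$ from an axiom for such a sublogic (Thm.~\ref{thm.undecidable}).
\item For $\LL$ among the fifteen normal logics of the modal cube, all extensions of $\LL^\Delta$ are fragments if and only if $\LL$ is none of $\K$, $\mathbf{KD}$, $\mathbf{KB}$, $\mathbf{KDB}$ (Thm.~\ref{thm.cube}).
\item The contingency logics of convergent frames and of transitive convergent frames are not finitely axiomatizable (Thm.~\ref{thm.nfa}).
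\end{itemize}

The second result is modelled on Blok's theorem~\cite{Blok78} that a normal modal logic shares its Kripke frames either with no other normal logic or with continuum many. Holliday and Litak~\cite{HL19} extend that theorem to completely additive algebras and discuss its connection with conservativity. We borrow Blok's strategy of intersecting a given logic with the logics of suitable general frames, and the use of finite and cofinite sets goes back to Thomason~\cite{Thom72}. Incompleteness by itself does not settle our question: above $\mathbf{KT}^\Delta$ all logics are fragments, including the incomplete ones. Moreover, Blok's construction names states by variable-free formulas, and in our setting every such formula is trivial. We shall instead extract names from an arbitrary proposition that is true somewhere and false somewhere.

Section~\ref{sec.prelim} fixes notation. Section~\ref{sec.excluding} contains the main construction, and Section~\ref{sec.same} derives the dichotomy and the undecidability results from it. Section~\ref{sec.admitting} treats the modal cube and finite axiomatizability. Section~\ref{sec.reflection} returns to the function $\lambda$, and Section~\ref{sec.concl} lists what remains open.

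\section{Preliminaries}\label{sec.prelim}

The languages $\mathcal{L}(\Delta)$ and $\mathcal{L}(\Box)$ are built from countably many variables with $\top,\neg,\land$ and the indicated operator. We write $\nabla$ for $\neg\Delta$, and we regard $\mathcal{L}(\Delta)$ as part of $\mathcal{L}(\Box)$ by reading $\Delta\phi$ as $\Box\phi\vee\Box\neg\phi$. A \emph{logic} in either language contains the tautologies and is closed under modus ponens, uniform substitution and replacement of provable equivalents. The least logic including $\Lambda$ and containing $\phi$ is $\Lambda\oplus\phi$. A logic in $\mathcal{L}(\Box)$ is \emph{monotone} if it contains $\Box(p\land q)\to\Box p\land\Box q$, and \emph{normal} if it includes $\K$. The least monotone logic containing $\Box\top$ is $\EMN$. Other names of modal logics follow~\cite{Chellas80}. We put $\LL^\Delta=\LL\cap\mathcal{L}(\Delta)$.

A \emph{neighborhood frame} is a pair $\lr{S,N}$ with $S\neq\emptyset$ and $N:S\to\mathcal{P}(\mathcal{P}(S))$. For $A\subseteq S$, let
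$$\nabla A=\{s\in S\mid A\notin N(s)\text{ and }S\backslash A\notin N(s)\}.$$
Under a valuation $V$, the truth set $\ts{\phi}$ is defined as usual, so that $\ts{\Box\phi}=\{s\mid\ts{\phi}\in N(s)\}$ and $\ts{\nabla\phi}=\nabla\ts{\phi}$. In an \emph{$(mn)$-frame}, each $N(s)$ contains $S$ and is closed under supersets. In a \emph{filter frame}, it is also closed under binary intersections. A state $s$ is \emph{relational} if $N(s)=\{A\mid R(s)\subseteq A\}$ for some set $R(s)$, whose members are the \emph{successors} of $s$. Kripke frames are the frames in which every state is relational.

\begin{fact}[\cite{Fan19,Kuhn95}]\label{fact.base}
$\EMN^\Delta$ is the logic of all $(mn)$-frames, and is axiomatized by
$$\Delta p\lra\Delta\neg p,\qquad\Delta\top,\qquad(\Delta\mathrm{M})\ \ \Delta p\to\Delta(p\vee q)\vee\Delta(\neg p\vee r).$$
$\K^\Delta$ is the logic of all filter frames and of all Kripke frames, and is obtained by adding $(\Delta\mathrm{C})$ $\Delta p\land\Delta q\to\Delta(p\land q)$.
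\end{fact}

From now on, a \emph{contingency logic} is a logic in $\mathcal{L}(\Delta)$ that includes $\EMN^\Delta$, and $\LL_0$ is one of $\EMN$ and $\K$.

\begin{definition}
The \emph{modal extension} $\Lambda^\Box$ of a contingency logic $\Lambda$ is the least monotone logic including $\Lambda$. We call $\Lambda$ a \emph{fragment} if $\Lambda=\LL^\Delta$ for some monotone $\LL$, or equivalently, if $(\Lambda^\Box)^\Delta=\Lambda$.
\end{definition}

Some demand such as monotonicity is needed here, since otherwise $\Delta$ itself could serve as $\Box$. Note that $\Lambda^\Box$ includes $\EMN$, because $\Delta\top$ yields $\Box\top$ by monotonicity. Note also that if $\Lambda_1\subsetneq\Lambda_2$ and $\Lambda_1^\Box=\Lambda_2^\Box$, then $\Lambda_1$ is not a fragment.

We use the almost-definability of necessity~\cite{FWD15} in the following form. Put
$$\Diamond_\chi\phi=\nabla(\phi\land\chi)\vee\nabla(\phi\land\neg\chi),\qquad\Box_\chi\phi=\neg\Diamond_\chi\neg\phi.$$
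Clearly $\neg\Diamond_\chi\bot\in\EMN^\Delta$.

\begin{lemma}\label{lem.diamond}
Let $s$ be relational. If $s\vDash\Diamond_\chi\phi$, then some successor of $s$ satisfies $\phi$. If $s\vDash\nabla\chi$, the converse holds too.
\end{lemma}

\begin{proof}
A formula is contingent at $s$ iff it is true at one successor and false at another. This gives the first claim. For the second, a successor satisfying $\phi$ satisfies $\phi\land\chi$ or $\phi\land\neg\chi$, and each of these fails at some successor when $s\vDash\nabla\chi$.
\end{proof}

Let $\phi^\circ$ result from $\phi$ by replacing its outermost subformulas of the form $\Delta\chi$ by $\top$. Then $\phi^\circ$ is a tautology iff $\phi$ is valid on a one-state Kripke frame.

\begin{lemma}\label{lem.trivial}
Let $\phi$ belong to some consistent contingency logic. Then $\phi^\circ$ is a tautology. Moreover, if $p$ does not occur in $\phi$, then every logic containing $\phi\vee\Delta p$ contains $\phi$.
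\end{lemma}

\begin{proof}
Since $\EMN^\Delta$ proves $\Delta\top$ and $\Delta\bot$, each variable-free formula $\chi$ is provably equivalent to $\top$ or $\bot$, and $\Delta\chi$ is provable. If an assignment falsified $\phi^\circ$, the corresponding substitution of $\top$ and $\bot$ would thus turn $\phi$ into a refutable formula, contrary to consistency.

Let $\Delta\chi_1,\dots,\Delta\chi_n$ be the replaced subformulas. By the first part, $\bigwedge_i\Delta\chi_i\to\phi$ is an instance of a tautology. From $\phi\vee\Delta p$ we get each $\phi\vee\Delta\chi_i$ by substitution, and hence $\phi$.
\end{proof}

\section{Systems excluding necessity}\label{sec.excluding}

We shall write down a formula which says that a given proposition $q$ is, at some state, not the necessity of a certain proposition $\alpha$. It will hold for every admissible value of $q$ in a suitable frame, and it will become absurd when $\Box\alpha$ is substituted for $q$. We begin with the part of the frame in which the discrepancy is found.

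\begin{definition}
For $\eps\in\{0,1\}$, take distinct states $x_i^\eps$ and $y_i^\eps$ ($i\in\omega$), forming sets $X^\eps$ and $Y^\eps$. Let $X=X^0\cup X^1$ and $Y=Y^0\cup Y^1$. Let $\sim$ be the least symmetric relation such that
$$y_i^\eps\sim y_{i+1}^\eps,\qquad x_j^\eps\sim y_i^\eps\ \text{ whenever }j<i.$$
A \emph{ladder frame} is an $(mn)$-frame in which the members of $X\cup Y$ are relational states, with
$$R(x)=\{v\mid x\sim v\}\ \ (x\in X),\qquad R(y)=\{v\mid y\sim v\}\cup O^\eps\ \ (y\in Y^\eps),$$
for some nonempty sets $O^0,O^1$ disjoint from $X\cup Y$. A set of states is \emph{admissible} if it is finite or cofinite within each of the three sets $X$, $Y^0$, $Y^1$. For a ladder frame $\F$, let $\Th(\F)$ consist of the $\mathcal{L}(\Delta)$-formulas true at all states under all valuations with admissible values.
\end{definition}

\begin{lemma}\label{lem.admissible}
If $\F$ is a ladder frame, then $\Th(\F)$ is a contingency logic.
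\end{lemma}

\begin{proof}
Only closure under substitution needs proof. The admissible sets form a Boolean algebra, so it suffices to show that $\nabla A$ is admissible when $A$ is. Choose $n$ such that, for each $\eps$, the states $y_i^\eps$ with $i\geq n$ are all in $A$ or all outside $A$. Then $x_j^\eps\notin\nabla A$ for $j\geq n$. The successors of $y_i^\eps$ outside $Y$ form a set that increases with $i$. So for $i>n$, if $y_i^\eps\in\nabla A$ then $y_{i+1}^\eps\in\nabla A$. Hence $\nabla A$ is finite or cofinite within $Y^\eps$.
\end{proof}

Given formulas $\alpha,\beta,\gamma,\eta$, define
\begin{align*}
\sigma&=(\alpha\land\Diamond_\beta(\gamma\land\neg\eta))\vee(\neg\alpha\land\Diamond_\beta(\gamma\land\eta)),\\
\tau&=\Diamond_\beta(\beta\land\neg\sigma),\\
\Err(\alpha,\beta,\gamma,\eta)&=(\eta\land\nabla(\alpha\vee\tau))\vee(\neg\eta\land\Delta\alpha\land\nabla(\neg\alpha\vee\tau)).
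\end{align*}

\begin{lemma}\label{lem.err}\
\begin{itemize}
\item[(i)] Every monotone logic contains $\neg\Err(\alpha,\beta,\gamma,\Box\alpha)$.
\item[(ii)] Take an admissible valuation on a ladder frame. Suppose that $\ts{\alpha}\cap Y$ is $Y^0$ or $Y^1$, that $\ts{\beta}=Y$, and that $\ts{\gamma}\cap R(y)=X\cap R(y)$ for all $y\in Y$. Then, for any variable $q$, $\Err(\alpha,\beta,\gamma,q)$ is true at some state of $X$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By monotonicity, $\Box\alpha$ implies $\Box(\alpha\vee\tau)$, and so $\Delta(\alpha\vee\tau)$. Likewise $\neg\Box\alpha\land\Delta\alpha$ implies $\Box\neg\alpha$, and so $\Delta(\neg\alpha\vee\tau)$. This refutes both disjuncts.

(ii) Call $x\in X^\eps$ \emph{wrong} if the truth value of $q$ at $x$ differs from the constant truth value of $\alpha$ on $Y^\eps$. If no state were wrong, $V(q)\cap X$ would be $X^0$ or $X^1$, contrary to admissibility. Fix $\eps$ such that $X^\eps$ has a wrong state, and let $j$ be least such that $x_j^\eps$ is wrong.

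Each state of $Y$ has successors inside and outside $Y$, so it satisfies $\nabla\beta$. By Lemma~\ref{lem.diamond}, $\sigma$ holds at $y_i^\eps$ iff $y_i^\eps$ has a wrong successor, that is, iff $i>j$. Therefore $\tau$ is true at $y_{j+1}^\eps$ and false at $y_{j+2}^\eps$. Both are successors of $x_j^\eps$, so $x_j^\eps\vDash\nabla\tau$. Now $R(x_j^\eps)\subseteq Y^\eps$. If $\alpha$ is false on $Y^\eps$, then $x_j^\eps$ satisfies the first disjunct of $\Err$. If $\alpha$ is true on $Y^\eps$, it satisfies the second.
\end{proof}

The next ingredient is a finite tree that refutes a prescribed formula.

\begin{lemma}\label{lem.tree}
Let $\psi\in\mathcal{L}(\Delta)\backslash\LL_0^\Delta$. There are a finite tree $T$ with all leaves at the same depth $h\geq1$, a valuation $V_T$ on $T$, and for each inner node $w$ a family $N_w$ of subsets of its set of children $ch(w)$, such that:
\begin{itemize}
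\item[(i)] $N_w$ contains $ch(w)$ and is closed under supersets within $ch(w)$, and also under intersections if $\LL_0=\K$;
\item[(ii)] for some $C_w\subseteq ch(w)$, neither $C_w$ nor $ch(w)\backslash C_w$ is in $N_w$;
\item[(iii)] $\psi$ is false at the root in every model that includes $T$, agrees with $V_T$ on $T$, and has $N(w)=\{A\mid A\cap ch(w)\in N_w\}$ at the inner nodes.
\end{itemize}
\end{lemma}

\begin{proof}
By Fact~\ref{fact.base}, $\psi$ fails at a state $s$ of an $(mn)$-model $\lr{S',N',V'}$, which is a filter model if $\LL_0=\K$. We may assume $\emptyset\notin N'(v)$ for all $v$. For if $\emptyset\in N'(v)$, every set is noncontingent at $v$, and this remains so when $N'(v)$ is replaced by a principal ultrafilter.

Let $\mathcal{B}$ be the finite Boolean algebra generated by the truth sets of the subformulas of $\psi$, and let $P$ be a finite set meeting every atom of $\mathcal{B}$. Choose $h\geq1$ at least as large as the modal depth of $\psi$. Let $T$ be the tree of sequences over $P\times\{0,1\}$ of length at most $h$. Put $f(w)=s$ if $w$ is the root, and $f(w)=v$ if $w$ ends in $(v,i)$. Let $V_T(p)=f^{-1}[V'(p)]$. For an inner node $w$, let $N_w$ be the superset closure in $ch(w)$ of
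$$\{ch(w)\cap f^{-1}[U]\mid U\in\mathcal{B}\cap N'(f(w))\}.$$
Then (i) holds. Each displayed set contains both children $w(v,0)$ and $w(v,1)$ for some $v\in P$, so (ii) holds with $C_w=\{w(v,0)\mid v\in P\}$.

Since $P$ meets every atom, the map $U\mapsto ch(w)\cap f^{-1}[U]$ is a Boolean embedding of $\mathcal{B}$. So for $U\in\mathcal{B}$, its image is in $N_w$ iff $U\in N'(f(w))$. By induction on a subformula $\chi$ of $\psi$, it follows that in any model as in (iii), $\chi$ holds at $w$ iff it holds at $f(w)$ in the original model, provided the depth of $w$ plus the modal depth of $\chi$ is at most $h$. This gives (iii).
\end{proof}

Fix such a $\psi$ and $T$, and let $l_0,\dots,l_{m-1}$ be the leaves. We now join the tree to a ladder. For later use we also attach a \emph{labelled graph} $\G$, by which we mean a possibly empty set $G$ with a binary relation $R_G$ and subsets $G_n$ ($n\in\omega$).

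\begin{definition}\label{def.frame}
The ladder frame $\F(T,\G)$ has as its domain $S$ the disjoint union of $X$, $Y$, $T$, $G$, $Z=\{z_n\mid n\in\omega\}$ and $\{u,d,e,o\}$. The inner nodes of $T$ have the neighborhoods in Lemma~\ref{lem.tree}(iii). All other states are relational, with
\[
\begin{array}{ll}
R(u)=S, & R(d)=\emptyset,\\
R(e)=\{u,e\}, & R(o)=\{u,z_0\},\\
R(z_0)=\{u,d,e\}, & R(z_{n+1})=\{u,d,e,z_n\},\\
O^0=\{u,o,z_0\}, & O^1=\{u,o\},\\
R(l_i)=\{u,d,z_i\},\quad & R(g)=\{u,d\}\cup R_G(g)\cup\{z_{m+n}\mid g\in G_n\}\quad(g\in G).
\end{array}
\]
\end{definition}

Call $A\subseteq S$ \emph{proper} if $\emptyset\neq A\neq S$. A \emph{name} of a set $C\subseteq S$ is an $\mathcal{L}(\Delta)$-formula $\nu(p)$ in one variable such that $\ts{\nu(p)}=C$ whenever $V(p)$ is proper, and $\neg\nu(\bot)\in\EMN^\Delta$. Put
$$Q=\{u\}\cup Z\cup Y\cup G\cup\{l_0,\dots,l_{m-1}\}.$$
The idea of the next proof is that iterating $\nabla$ erases all information about a proper set, except that membership of $e$ keeps alternating. The alternation singles out $e$, and the other sets are then defined from $e$ and $Q$.

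\begin{lemma}\label{lem.names}
In $\F(T,\G)$, the sets $Q$, $Y$, $Y^0$, $S\backslash(X\cup\{d\})$ and all the $G_n$ have names. The names do not depend on $\G$, and the name of $G_n$ is computable from $n$.
\end{lemma}

\begin{proof}
Let $A$ be proper, and put $A_j=\nabla^jA$. The following are checked in turn.
\begin{itemize}
\item For $j\geq1$, $u\in A_j$ and $d\notin A_j$. This is by induction, as $u$ sees every state and $d$ sees none.
\item For $j\geq1$, $e\in A_{j+1}$ iff $e\notin A_j$, since $R(e)=\{u,e\}$.
\item For $j\geq2$, $A_j$ includes $Z$, $G$ and the leaves, since these states see $u$ and $d$.
\item For $j\geq3$, $o\notin A_j$, since $u,z_0\in A_{j-1}$.
\item For $j\geq4$, $Y\subseteq A_j$, since the states of $Y$ see $u$ and $o$.
\item For $j\geq5$, $X\cap A_j=\emptyset$, since the states of $X$ see only states of $Y$.
\item An inner node at distance $i$ from the leaves is outside $A_j$ for $j\geq i+2$. Indeed, by induction on $i$, its children are all in $A_{j-1}$ or all outside it.
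\end{itemize}
Thus for $k=h+5$, the sets $A_k$ and $A_{k+1}$ are $Q$ and $Q\cup\{e\}$, in one order or the other. So $\nabla^kp\land\nabla^{k+1}p$ names $Q$, and $\neg(\nabla^kp\lra\nabla^{k+1}p)$ names $\{e\}$.

The sets with names are closed under $\cup$, $\cap$, $\backslash$ and $\nabla$. Each state of $Q$ sees $u\in Q$ and one of $d,o\notin Q$. By Lemma~\ref{lem.diamond}, the sets with names are therefore closed under
$$\pi(C)=\{w\in Q\mid R(w)\cap C\neq\emptyset\}=Q\cap(\nabla(C\cap Q)\cup\nabla(C\backslash Q)).$$
Since $\pi(\{e\})=\{u\}\cup Z$, we obtain names successively for
\[
\begin{array}{ll}
\{u\}=\pi(\{e\})\cap\pi(Q\backslash\pi(\{e\})),\quad & Z=\pi(\{e\})\backslash\{u\},\\
\{z_0\}=Z\backslash\pi(Z), & \{z_{n+1}\}=Z\cap\pi(\{z_n\}),\\
\{o\}=(\nabla\{z_0\})\backslash Q, & Y=\pi(\{o\})\backslash\{u\},\\
Y^0=Y\cap\pi(\{z_0\}), & Q'=Q\backslash(\pi(\{e\})\cup Y),\\
\{l_i\}=Q'\cap\pi(\{z_i\}), & G_n=Q'\cap\pi(\{z_{m+n}\}).
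\end{array}
\]
For an inner node $w$ we have $\{w\}=(\nabla C_w)\backslash Q$, because no other state outside $Q$ has a child or successor in $C_w$. Working from the leaves to the root, we get a name for each singleton in $T$. Finally, $S\backslash(X\cup\{d\})=Q\cup\{e,o\}\cup T$. These expressions are effective and do not depend on $\G$.
\end{proof}

Let $\alpha,\beta,\mu,\theta,\nu_n$ be the names of $Y^0$, $Y$, $Q$, $S\backslash(X\cup\{d\})$ and $G_n$, respectively. Their argument is $p$ when it is not displayed. Put
$$\sE\phi=\phi\vee\theta(\phi)\vee\nabla(p\land\theta(\phi)).$$

\begin{lemma}\label{lem.exists}
We have $\neg\sE\bot\in\EMN^\Delta$. If a state $w$ of $\F(T,\G)$ satisfies $\nabla p$, then $V(p)$ is proper, and $w\vDash\sE\phi$ iff $\ts{\phi}\neq\emptyset$.
\end{lemma}

\begin{proof}
The first claim holds because $\theta$ is a name. It implies that $\sE\phi$ is false everywhere when $\ts{\phi}=\emptyset$. Let $w\vDash\nabla p$. Then $w\neq d$, and $V(p)$ is proper since $\nabla\emptyset=\nabla S=\emptyset$. If $\ts{\phi}=S$, then $w\vDash\phi$. If $\ts{\phi}$ is proper, then either $w\vDash\theta(\phi)$ or $w\in X$. In the latter case all successors of $w$ satisfy $\theta(\phi)$, so $w\vDash\nabla(p\land\theta(\phi))$.
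\end{proof}

The promised axiom, which depends only on $T$, is
$$\kappa(p,q)\ =\ \nabla p\to\sE\,\Err(\alpha(p),\beta(p),\neg\theta(p),q).$$

\begin{proposition}\label{prop.main}\
\begin{itemize}
\item[(i)] For every $\G$, the logic $\Th(\F(T,\G))$ includes $\LL_0^\Delta\oplus\kappa$ and does not contain $\psi$.
\item[(ii)] $\kappa(p,\Box\alpha(p))\to\Delta p$ belongs to $\EMN$.
\item[(iii)] Let $\phi$ belong to some consistent contingency logic, and let $p,q$ not occur in $\phi$. If a contingency logic $\Lambda$ contains $\phi\vee\kappa(p,q)$, then $\phi\in\Lambda^\Box$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The frame is an $(mn)$-frame, and a filter frame if $\LL_0=\K$, so it validates $\LL_0^\Delta$. All subsets of $T$ are admissible, and $V_T$ refutes $\psi$ at the root. Now let $w\vDash\nabla p$ under an admissible valuation. Then $\ts{\alpha}=Y^0$, $\ts{\beta}=Y$ and $\ts{\neg\theta}=X\cup\{d\}$. No state of $Y$ sees $d$, so by Lemma~\ref{lem.err}(ii), $\Err(\alpha,\beta,\neg\theta,q)$ is true somewhere. By Lemma~\ref{lem.exists}, the consequent of $\kappa$ holds at $w$.

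(ii) By Lemma~\ref{lem.err}(i), the consequent of $\kappa(p,\Box\alpha(p))$ is equivalent in $\EMN$ to $\sE\bot$, which is refutable.

(iii) Substituting $\Box\alpha(p)$ for $q$ and using (ii), we get $\phi\vee\Delta p\in\Lambda^\Box$. Apply Lemma~\ref{lem.trivial}.
\end{proof}

Items (i) and (ii) give our first theorem.

\begin{theorem}\label{thm.collapse}
Let $\LL_0$ be $\EMN$ or $\K$, and let $\psi\in\mathcal{L}(\Delta)\backslash\LL_0^\Delta$. There is an $\mathcal{L}(\Delta)$-formula $\kappa$ in two variables such that $\psi\notin\LL_0^\Delta\oplus\kappa$, while every monotone modal logic including $\LL_0^\Delta\oplus\kappa$ contains $\Delta p$. In particular, taking $\LL_0=\K$ and $\psi=\Delta p$, some finitely axiomatizable extension of $\K^\Delta$ is not a fragment.
\end{theorem}

\section{Systems with the same modal extension}\label{sec.same}

Since $\psi$ was an arbitrary non-theorem, the construction can be carried out below any consistent proper extension of $\LL_0^\Delta$. This lets us count the contingency logics that become indistinguishable when necessity is added.

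\begin{theorem}\label{thm.dichotomy}
Let $\LL_0$ be $\EMN$ or $\K$, and let $\Lambda\supseteq\LL_0^\Delta$ be a contingency logic.
\begin{itemize}
\item[(i)] If $\Lambda$ is $\LL_0^\Delta$ or is inconsistent, then no other extension of $\LL_0^\Delta$ has the modal extension $\Lambda^\Box$.
\item[(ii)] Otherwise, there are $2^{\aleph_0}$ pairwise incomparable logics between $\LL_0^\Delta$ and $\Lambda$ which have the modal extension $\Lambda^\Box$ and are not fragments.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The modal extension of $\LL_0^\Delta$ is included in $\LL_0$. So any contingency logic with this modal extension is included in $\LL_0^\Delta$. By Lemma~\ref{lem.trivial}, a consistent contingency logic is valid on a one-state Kripke frame, so its modal extension is consistent.

(ii) Choose $\psi\in\Lambda\backslash\LL_0^\Delta$, and take $T$ and $\kappa$ as in Sec.~\ref{sec.excluding}. For $I\subseteq\omega$, let $\G_I$ have one state $g$ and no edges, with $G_n=\{g\}$ if $n\in I$ and $G_n=\emptyset$ otherwise. Put
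$$\Lambda_I=\Lambda\cap\Th(\F(T,\G_I)).$$
By Prop.~\ref{prop.main}(i), $\Lambda_I$ includes $\LL_0^\Delta$ and omits $\psi$. For each $\phi\in\Lambda$ it contains $\phi\vee\kappa(p,q)$, with $p,q$ chosen outside $\phi$. By Prop.~\ref{prop.main}(iii), $\Lambda\subseteq\Lambda_I^\Box$. Hence $\Lambda_I^\Box=\Lambda^\Box$, and $\Lambda_I$ is not a fragment.

To separate these logics, take $p$ not in $\psi$ and consider the theorems
$$\chi_n=\psi\vee\neg(\nabla p\land\sE\nu_n(p))$$
of $\Lambda$. If $n\notin I$, the second disjunct is true everywhere in $\F(T,\G_I)$, by Lemmas~\ref{lem.names} and~\ref{lem.exists}. If $n\in I$, interpret the variables of $\psi$ by $V_T$, and put $V(p)=C_w$, where $w$ is the root. By the same lemmas, $\chi_n$ then fails at $w$. So $\chi_n\in\Lambda_I$ iff $n\notin I$, and therefore $\Lambda_I\subseteq\Lambda_J$ implies $J\subseteq I$. It remains to let $I$ range over $2^{\aleph_0}$ pairwise incomparable subsets of $\omega$.
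\end{proof}

Item (ii) applies even to $\mathbf{S5}^\Delta$, in which necessity is definable. With $\LL_0=\EMN$, it applies to $\K^\Delta$ itself.

We turn to an effective version. For normal modal logics, it is known that one can decide which formulas axiomatize a given finitely axiomatizable logic over $\K$ exactly when that logic is a union-splitting or is inconsistent. This result goes back to Chagrov; see~\cite[Thm.~4.2]{Tak25}. For contingency logics only two decidable cases remain, and the problem stays undecidable when the proposed axiom is known to generate the right modal logic.

\begin{theorem}\label{thm.undecidable}
Let $\LL_0$ be $\EMN$ or $\K$, and fix $\Lambda=\LL_0^\Delta\oplus\psi$. The problem whether $\LL_0^\Delta\oplus\phi=\Lambda$, for a given $\phi\in\mathcal{L}(\Delta)$, is decidable iff $\Lambda$ is $\LL_0^\Delta$ or is inconsistent. In all other cases, no algorithm solves it even for just those $\phi\in\Lambda$ with $(\LL_0^\Delta\oplus\phi)^\Box=\Lambda^\Box$.
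\end{theorem}

\begin{proof}
We have $\LL_0^\Delta\oplus\phi=\LL_0^\Delta$ iff $\phi\in\LL_0$, and both $\EMN$ and $\K$ are decidable~\cite{Chellas80}. By Lemma~\ref{lem.trivial} and the remark preceding it, $\LL_0^\Delta\oplus\phi$ is consistent iff $\phi^\circ$ is a tautology. This settles the two decidable cases.

Now let $\Lambda$ be consistent and $\psi\notin\LL_0^\Delta$. Fix $T$ and the formulas of Sec.~\ref{sec.excluding}, and variables $p,q,r,r'$ not in $\psi$. A \emph{domino system} $\mathcal{D}$ is a finite nonempty set of tiles $D\subseteq\omega$ with two binary relations $D_\sH,D_\sV$. A \emph{tiling} is a map $f:\omega^2\to D$ with $(f(i,j),f(i+1,j))\in D_\sH$ and $(f(i,j),f(i,j+1))\in D_\sV$ for all $i,j$. The existence of a tiling is undecidable~\cite{Berger66}. We may assume $D_\sH\cap D_\sV=\emptyset$, by giving each tile an extra bit which must change horizontally and stay fixed vertically.

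Put $\nu=\bigvee_{t\in D}\nu_t$ and $\sA\phi=\neg\sE\neg\phi$. For $\sO\in\{\sH,\sV\}$, put
$$\sO\phi=(\neg\nu\land\phi)\vee\bigvee_{(t,t')\in D_\sO}(\nu_t\land\Diamond_\mu(\nu_{t'}\land\phi)).$$
Let $\xi(r,r')$ be the conjunction of the following formulas, where $\sO$ ranges over $\{\sH,\sV\}$ and $t,t'$ range over $D$:
\begin{itemize}
\item[(a)] $\sA\top$, \ $\neg\sA\neg\nu$, \ $\sA(r\land r')\lra(\sA r\land\sA r')$;
\item[(b)] $\sA(r\lra r')\to\sA(\sO r\lra\sO r')$, \ $\sA(\sO\neg r\lra\neg\sO r)$,\\ $\sA(\sO(r\land r')\lra(\sO r\land\sO r'))$, \ $\sA(\sH\sV r\lra\sV\sH r)$;
\item[(c)] $\sA\neg(\nu_t\land\nu_{t'})$ for $t\neq t'$, \ $\sA(\nu_t\to\bigvee\{\sO\nu_{t''}\mid(t,t'')\in D_\sO\})$.
\end{itemize}
The formula
$$\phi_{\mathcal{D}}=\psi\vee\big(\kappa(p,q)\land(\nabla p\to\xi(r,r'))\big)$$
is computable from $\mathcal{D}$ and belongs to $\Lambda$. Let $\Lambda_{\mathcal{D}}=\LL_0^\Delta\oplus\phi_{\mathcal{D}}$. By Prop.~\ref{prop.main}(iii), $\Lambda_{\mathcal{D}}^\Box=\Lambda^\Box$. We show that $\Lambda_{\mathcal{D}}=\Lambda$ iff $\mathcal{D}$ has no tiling.

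Suppose that $f$ is a tiling. Let $G=\omega^2$, $R_G(i,j)=\{(i+1,j),(i,j+1)\}$ and $G_t=f^{-1}(t)$. Consider a state of $\F(T,\G)$ satisfying $\nabla p$. There $\sA\phi$ holds iff $\ts{\phi}=S$, by Lemma~\ref{lem.exists}. By Lemma~\ref{lem.diamond} and the disjointness of $D_\sH$ and $D_\sV$, the set $\ts{\sH\phi}$ is the preimage of $\ts{\phi}$ under the map that sends $(i,j)$ to $(i+1,j)$ and fixes all states outside $G$. The same holds for $\sV$ with $(i,j+1)$. So (a)--(c) are true at this state. Thus $\Th(\F(T,\G))$ contains $\phi_{\mathcal{D}}$. It omits $\psi$, whence $\Lambda_{\mathcal{D}}\neq\Lambda$.

Suppose that there is no tiling. We claim that the set of all instances $\xi(\chi,\chi')$, with $p$ left fixed, is $\LL_0^\Delta$-inconsistent. Otherwise it extends to a maximal consistent set $\Gamma$. By (a) and replacement of equivalents, $\{\chi\mid\sA\chi\in\Gamma\}$ determines a filter of the Lindenbaum algebra of $\LL_0^\Delta$, and $\nu$ is nonzero in the quotient Boolean algebra. By (b), $\sH$ and $\sV$ induce commuting Boolean endomorphisms of the quotient. Take an ultrafilter $U$ containing $\nu$, and define ultrafilters
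$$U_{i,j}=\{a\mid\sH^i\sV^ja\in U\}.$$
Then $\sH a\in U_{i,j}$ iff $a\in U_{i+1,j}$, and $\sV a\in U_{i,j}$ iff $a\in U_{i,j+1}$. By (c) and induction on $i+j$, each $U_{i,j}$ contains $\nu_t$ for exactly one $t$. By (c) again, these tiles form a tiling, a contradiction.

So some finite conjunction of instances of $\xi$ is refutable in $\LL_0^\Delta$. The corresponding instances of $\phi_{\mathcal{D}}$ yield $\psi\vee\Delta p$. By Lemma~\ref{lem.trivial}, $\psi\in\Lambda_{\mathcal{D}}$, and thus $\Lambda_{\mathcal{D}}=\Lambda$.
\end{proof}

\begin{corollary}
For $\LL_0\in\{\EMN,\K\}$, it is undecidable whether $\LL_0^\Delta\oplus\phi$ is a fragment.
\end{corollary}

\begin{proof}
Let $\Lambda=\LL_0^\Delta\oplus\Delta p$. By Lemma~\ref{lem.trivial}, this is the logic of a one-state Kripke frame, so it is a fragment. In the preceding proof, $\Lambda_{\mathcal{D}}$ is then a fragment iff it equals $\Lambda$.
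\end{proof}

\section{Systems admitting necessity}\label{sec.admitting}

We have found non-fragments below the familiar systems. Above them, the situation depends on the system.

\begin{proposition}\label{prop.positive}
Let $\Lambda\supseteq\K^\Delta$ be a contingency logic that contains $\Delta p\to\Delta\Delta p$ or includes $\mathbf{KT}^\Delta$. Then $\Lambda=\LL^\Delta$ for some normal $\LL$.
\end{proposition}

\begin{proof}
Enumerate the variables as $p_1,p_2,\dots$, and let $\mathfrak{A}_n$ be the Lindenbaum algebra of $\Lambda$ on $p_1,\dots,p_n$. It suffices to find an operation $\blacksquare$ on each $\mathfrak{A}_n$ that preserves $\top$ and binary meets and satisfies $\blacksquare a\vee\blacksquare\neg a=\Delta a$. For then the formulas valid in all the modal algebras $\lr{\mathfrak{A}_n,\blacksquare}$ form a normal logic $\LL$. This logic includes $\Lambda$, and each $\mathcal{L}(\Delta)$-formula outside $\Lambda$ fails in some $\mathfrak{A}_n$.

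If $\Lambda\supseteq\mathbf{KT}^\Delta$, the usual definition $\blacksquare a=a\land\Delta a$ works~\cite{MR66}. Suppose instead that $\Lambda$ contains $\Delta p\to\Delta\Delta p$. Put $b=\bigvee_{i\leq n}\nabla p_i$. In $\mathfrak{A}_n$ we have
$$\nabla\top=\bot,\qquad\nabla\neg a=\nabla a,\qquad\nabla(a\land a')\leq\nabla a\vee\nabla a',\qquad\nabla\Delta a\leq\nabla a.$$
By induction, $\nabla a\leq b$ for all $a$. Define $\blacksquare\phi=\bigwedge_{i\leq n}(\nabla p_i\to\Box_{p_i}\phi)$. By Lemma~\ref{lem.diamond}, this is equivalent to $b\to\Box\phi$ in every Kripke model. The Kripke completeness of $\K^\Delta$ now shows that $\blacksquare$ preserves $\top$ and binary meets, and that $\blacksquare a\vee\blacksquare\neg a=\neg b\vee\Delta a$. As $\neg b\leq\Delta a$, the right side is $\Delta a$.
\end{proof}

\begin{proposition}\label{prop.symmetric}
Some extension of $\mathbf{KDB}^\Delta$ is not a fragment.
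\end{proposition}

\begin{proof}
Let $\F$ be the ladder frame on $X\cup Y\cup\{u\}$ with $O^0=O^1=\{u\}$ and $R(u)=Y$. It is a serial symmetric Kripke frame, so $\Lambda=\Th(\F)$ includes $\mathbf{KDB}^\Delta$. Put
$$\rho=\nabla p\land\Box_p\big(r\land\nabla r\land\neg(p\land\Diamond_r(r\land\neg p))\big).$$
With $V(p)=Y^0$ and $V(r)=Y$, this formula holds at $u$. So $\neg\rho\notin\Lambda$.

Now let $w\vDash\rho$ under any admissible valuation. By Lemma~\ref{lem.diamond}, $R(w)\subseteq\ts{r\land\nabla r}$, and $p$ divides $R(w)$ into two nonempty parts with no edge between them. The graph induced on $R(x_j^\eps)$ is a path. The graph induced on $R(y_i^\eps)$ is also connected: $y_{i+1}^\eps$ is adjacent to $u$ and to each $x_j^\eps$ with $j<i$, and $u$ is adjacent to $y_{i-1}^\eps$ if $i>0$. Hence $w=u$, and $V(p)\cap Y$ is $Y^0$ or $Y^1$.

The states outside $Y$ have all their successors in $Y$. It follows that $\ts{\nabla r}=Y$ and $\ts{\Delta r\land\Delta p}=X$. Every state of $X$ is reached from $u$ through a state of $Y$. By Lemmas~\ref{lem.err}(ii) and~\ref{lem.diamond}, $\Lambda$ thus contains
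$$\rho\to\Diamond_p\Diamond_r\Err(p,\nabla r,\Delta r\land\Delta p,q).$$
Substituting $\Box p$ for $q$ and using Lemma~\ref{lem.err}(i), we obtain $\neg\rho\in\Lambda^\Box$.
\end{proof}

\begin{theorem}\label{thm.cube}
Let $\LL$ be one of the fifteen normal logics obtained from $\K$ by adding some of the axioms $\mathrm{D},\mathrm{T},\mathrm{B},4,5$. Every contingency logic including $\LL^\Delta$ is a fragment iff $\LL\notin\{\K,\mathbf{KD},\mathbf{KB},\mathbf{KDB}\}$.
\end{theorem}

\begin{proof}
The four listed logics are included in $\mathbf{KDB}$, so Prop.~\ref{prop.symmetric} applies to them. Each of the others contains $\mathrm{T}$, $4$ or $5$. In a transitive model, $\Delta p$ passes from a state to all its successors. In a Euclidean model, any two successors of a state have the same successors, and so agree on $\Delta p$. Thus $\mathbf{K4}$ and $\mathbf{K5}$ both contain $\Delta p\to\Delta\Delta p$, and Prop.~\ref{prop.positive} applies to the remaining eleven logics.
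\end{proof}

We come to the second question of the Introduction. Let $\mathrm{G}$ be $\Diamond\Box p\to\Box\Diamond p$. The logic $\mathbf{KG}$ is determined by the \emph{convergent} Kripke frames, in which any two successors of a state, possibly equal, have a common successor. The logic $\mathbf{KD4G}$ is determined by the serial transitive convergent frames~\cite{Chellas80}. The proof below uses a pigeonhole argument of the kind introduced for Medvedev's logic in~\cite{MSS79}.

\begin{theorem}\label{thm.nfa}
Let $\LL$ be a normal logic with $\mathbf{KG}\subseteq\LL\subseteq\mathbf{KD4G}$. Then $\LL^\Delta$ cannot be axiomatized over $\K^\Delta$ by formulas with a bounded number of variables. In particular, $\mathbf{KG}^\Delta$ and $\mathbf{K4G}^\Delta$ are not finitely axiomatizable.
\end{theorem}

\begin{proof}
For $n\geq3$, let $\mathcal{H}_n$ be the Kripke frame with states $a,b_1,\dots,b_n,c_1,\dots,c_n$, where $a$ sees all other states, $R(b_i)=\{c_j\mid j\neq i\}$, and $R(c_i)=\emptyset$. With $\chi=p_1\vee\dots\vee p_n$ and $p_{n+1}=p_1$, put
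$$\delta_n=\Diamond_\chi\Big(\bigwedge_{i\leq n}\Delta p_i\Big)\land\bigwedge_{i\leq n}\Diamond_\chi\big(\nabla p_{i+1}\land\Box_{p_{i+1}}(\chi\land\neg p_i)\big).$$
Under $V(p_i)=\{c_i\}$, this formula holds at $a$, with witnesses $c_1$ and $b_1,\dots,b_n$.

Suppose that $\delta_n$ holds at a state of a convergent model. By Lemma~\ref{lem.diamond}, this state has successors $v,v_1,\dots,v_n$ such that the successors of $v$ agree on all the $p_i$, and the successors of $v_i$ satisfy $\chi\land\neg p_i$. Choose $w_i\in R(v)\cap R(v_i)$. Then $w_1$ satisfies some $p_j$, whereas $w_j$ does not, a contradiction. Hence $\neg\delta_n\in\LL^\Delta$.

Next, let $\phi\in\LL^\Delta$ have at most $k$ variables, where $2^k<n$. We show that $\phi$ is valid on $\mathcal{H}_n$. Under any valuation, two of the $c_i$ agree on the variables of $\phi$, say $c_1$ and $c_2$. Delete $c_2$, and make $c_1$ a successor of every remaining state, including itself. The new frame is serial, transitive and convergent, so $\phi$ is true throughout the new model. Let $f$ send $c_2$ to $c_1$ and fix the other states. Then $f$ maps the old successors of $a$ onto its new successors, and likewise for each $b_i$. At the states $c_i$, every formula is noncontingent in both models. By induction, $f$ preserves the truth values of the subformulas of $\phi$. So $\phi$ is true throughout the old model.

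Thus the logic of $\mathcal{H}_n$ includes $\K^\Delta$ and all theorems of $\LL^\Delta$ with at most $k$ variables, but it omits $\neg\delta_n$. As $k$ was arbitrary, the theorem follows.
\end{proof}

\section{Reflection: what does the function $\lambda$ fail to supply?}\label{sec.reflection}

Kuhn's function counts $\phi$ as necessary at a maximal consistent set $s$ when $\Delta(\phi\vee\chi)\in s$ for every $\chi$. Zolin~\cite{Zolin01} studied the corresponding infinitary operator. Fan's truth lemma~\cite{Fan19} shows that this recipe gives a monotone canonical \emph{model} for every contingency logic considered here, including $\K^\Delta\oplus\kappa$. So $\Box$ can be interpreted in that model, and one may wonder why Thm.~\ref{thm.collapse} is possible.

The reason is substitution. When $\alpha$ is noncontingent, axiom $\Delta$M ensures that all weakenings of $\alpha$ are noncontingent, or all weakenings of $\neg\alpha$ are. The function $\lambda$ records, state by state, which alternative obtains. A modal logic requires a \emph{proposition} that chooses between the alternatives at all states at once, and this proposition must in turn obey every law of the logic. The formula $\Err$ says that $q$ chooses wrongly, and $\kappa$ says that, if anything is contingent, every proposition chooses wrongly somewhere.

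On a neighborhood frame all sets are propositions, so the difficulty cannot arise. This gives the following consequence.

\begin{proposition}
Every neighborhood frame validating a contingency logic $\Lambda$ validates $(\Lambda^\Box)^\Delta$. Hence a contingency logic that is not a fragment is not the logic of any class of neighborhood frames.
\end{proposition}

\begin{proof}
Let $\lr{S,N}$ validate $\Lambda$, and put
$$N^\lambda(s)=\{A\subseteq S\mid s\notin\nabla(A\cup B)\text{ for all }B\subseteq S\}.$$
This family is closed under supersets. If it contains $A$ or $S\backslash A$, then $s\notin\nabla A$. The converse holds by the validity of $\Delta$M. So $N$ and $N^\lambda$ interpret $\Delta$ alike. The modal logic of $\lr{S,N^\lambda}$ is monotone and includes $\Lambda$, hence it includes $\Lambda^\Box$. Therefore $\lr{S,N}$ validates $(\Lambda^\Box)^\Delta$.
\end{proof}

In particular, no choice of canonical neighborhood function yields frame completeness for the logics constructed in Thm.~\ref{thm.dichotomy}(ii).

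\section{Concluding Discussions}\label{sec.concl}

We have shown that the passage from monotone modal logics to their contingency fragments misses continuum many logics below each consistent proper extension of $\K^\Delta$ or $\EMN^\Delta$, and that it does not preserve finite axiomatizability. Both facts bear on the search for uniform axiomatizations. Suppose that some sound axioms derive all of $\LL^\Delta$ once $\Box$ is allowed in proofs. By Thms.~\ref{thm.dichotomy} and~\ref{thm.undecidable}, it does not follow that they are complete. By Prop.~\ref{prop.positive}, it does follow if they prove $\Delta p\to\Delta\Delta p$ and the axioms of $\K^\Delta$ without $\Box$. By Thm.~\ref{thm.nfa}, a method that covers convergent frames must use infinitely many axioms or additional rules.

We have assumed the axiom $\Delta\top$ throughout. Without it there are nontrivial variable-free formulas, and we have not determined how many extensions of Fan's $\mathbf{M}^\Delta$ or $\mathbf{R}^\Delta$ share a given modal extension in general. It also remains to extend Thm.~\ref{thm.cube} to a description of all contingency logics whose extensions are all fragments.

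\begin{thebibliography}{99}

\bibitem{Berger66} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the American Mathematical Society}, 66, 1966.

\bibitem{Blok78} W.~J. Blok. On the degree of incompleteness in modal logics and the covering relation in the lattice of modal logics. Technical Report 78-07, University of Amsterdam, 1978.

\bibitem{Chellas80} B.~F. Chellas. \emph{Modal Logic: An Introduction}. Cambridge University Press, 1980.

\bibitem{Cress88} M.~J. Cresswell. Necessity and contingency. \emph{Studia Logica}, 47:145--149, 1988.

\bibitem{DY26} Y.~Ding and Y.~Yang. A general theory of propositional modal bundled modalities. arXiv:2603.26268, 2026.

\bibitem{Fan19} J.~Fan. A family of neighborhood contingency logics. \emph{Notre Dame Journal of Formal Logic}, 60(4):683--699, 2019.

\bibitem{Fan20} J.~Fan. A family of Kripke contingency logics. \emph{Theoria}, 86(4):482--499, 2020.

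\bibitem{Fan25} J.~Fan. A uniform approach to axiomatizing bundled operators. \emph{The Review of Symbolic Logic}, 18(4):1121--1167, 2025.

\bibitem{FWD15} J.~Fan, Y.~Wang, and H.~van Ditmarsch. Contingency and knowing whether. \emph{The Review of Symbolic Logic}, 8(1):75--107, 2015.

\bibitem{HL19} W.~H. Holliday and T.~Litak. Complete additivity and modal incompleteness. \emph{The Review of Symbolic Logic}, 12(3):487--535, 2019.

\bibitem{Hum95} L.~Humberstone. The logic of non-contingency. \emph{Notre Dame Journal of Formal Logic}, 36(2):214--229, 1995.

\bibitem{Hum13} L.~Humberstone. Zolin and Pizzi: Defining necessity from noncontingency. \emph{Erkenntnis}, 78:1275--1302, 2013.

\bibitem{Kuhn95} S.~T. Kuhn. Minimal non-contingency logic. \emph{Notre Dame Journal of Formal Logic}, 36(2):230--234, 1995.

\bibitem{MSS79} L.~Maksimova, D.~Skvortsov, and V.~Shehtman. The impossibility of a finite axiomatization of Medvedev's logic of finitary problems. \emph{Soviet Mathematics Doklady}, 20:394--398, 1979.

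\bibitem{MR66} H.~Montgomery and R.~Routley. Contingency and non-contingency bases for normal modal logics. \emph{Logique et Analyse}, 9:318--328, 1966.

\bibitem{SWZ26} B.~Sierra Miranda, Y.~Wang, and L.~Zenger. Proof theory for non-contingency logic. arXiv:2609.38975, 2026.

\bibitem{Tak25} T.~Takahashi. Decidability of being a union-splitting. arXiv:2510.14520, 2025.

\bibitem{Thom72} S.~K. Thomason. Semantic analysis of tense logics. \emph{The Journal of Symbolic Logic}, 37(1):150--158, 1972.

\bibitem{Zolin99} E.~Zolin. Completeness and definability in the logic of noncontingency. \emph{Notre Dame Journal of Formal Logic}, 40(4):533--547, 1999.

\bibitem{Zolin01} E.~Zolin. Infinitary expressibility of necessity in terms of contingency. In \emph{Proceedings of the Sixth ESSLLI Student Session}, 2001.

\end{thebibliography}

\end{document}
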